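\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\AS}{\preceq_{\mathcal{AS}}^{\varepsilon}}
\newcommand{\SI}{\preceq_{\mathcal{S}}^{\varepsilon}}

\begin{document}

\title[Symbolic models complete up to small actuator errors]{Symbolic models complete up to small actuator errors for almost every smooth control system}
\author{Claude}
\date{Autonomous unpublished manuscript}

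\begin{abstract}
A nonlinear control system can be abstracted into a finite model without stability assumptions, but the model has transitions that the system cannot execute. The known general completeness results explain these transitions by disturbances acting in every direction of the state space. We show that, for almost every smooth control system, errors on the inputs suffice, even when there is only one input. Fix compact sets of states and inputs, and a sampling time over which trajectories exist. For any sufficiently small bounds $0\le\sigma_1<\sigma_2$, we construct a finite model that lies, in the sense of approximate alternating simulation, between the sampled systems with actuator errors bounded by $\sigma_1$ and by $\sigma_2$. In dimension $n\ge2$, at fixed precision and with $\sigma_1\le\sigma_2/2$, it has $O(\sigma_2^{-n})$ states. This order is optimal in the worst case among models whose relations approximately preserve inputs.
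\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a differential equation by a finite model, on which a controller for a logic specification can be found by solving a game \cite{Tab09}. Two properties of the model matter. It is \emph{sound} if its controllers can be refined to the plant, and \emph{complete} if the controllers of the plant have counterparts on the model. Without some form of completeness, a failed synthesis says nothing about the plant.

Incrementally stable systems have models with both properties \cite{PGT08,PT09}. Zamani, Pola, Mazo and Tabuada \cite[Theorem 4.1]{ZPMT} removed the stability assumption and retained soundness, and Reissig, Weber and Rungger \cite{RWR17} extended the approach to perturbed plants and quantized measurements. The closest results to ours are due to Liu. For locally Lipschitz systems and any $0\le\delta_1<\delta_2$, he obtained a model that is sound for additive disturbances of size $\delta_1$ and complete for additive disturbances of size $\delta_2$, in discrete time \cite{Liu17} and for sampled systems \cite{Liu21}. These disturbances fill a ball of the state space. He also showed that a fine abstraction yields a controller when the plant is locally controllable around a trajectory meeting the specification \cite{Liu21}. Other work relies on stabilizing or local feedback \cite{Tab08,YD19,ELJ22}. Completeness up to a trimming of the input set is known for stabilizable linear systems \cite{Adi14}, and complete pairs of abstractions are known for monotone systems \cite{SMMGA26}.

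This paper goes beyond these results in two respects. First, the perturbation in the completeness statement enters only through the actuators. Thus one scalar error can take the place of $n$ independent disturbances, and kinematic identities such as a no-slip constraint are never violated. Second, neither stability nor local controllability is assumed. Our hypothesis holds for almost every smooth system, and it admits isolated equilibria where local controllability fails. Near such an equilibrium we use cells that become thin in the uncontrollable direction, and we displace their representatives so that a one-sided, second order effect of the input is enough. The main result can be summarized as follows.

\emph{For almost every smooth control system, on compact sets and for a sampling time over which trajectories exist, and for all small $0<\eta\le\rho$, there is a finite model of precision $3\eta$ that is sound for actuator errors of size $\rho$ and complete for actuator errors of size $\rho+O(\sqrt{\eta\rho})$. Each of its transitions is an exact trajectory under an error of the latter size. If $n\ge2$, it has $O(\eta^{-n})$ states.}

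The two relations of \cite{ZPMT} are therefore supplemented, on a compact set, by their converses, with no increase in the order of the number of states when $n\ge2$. Unlike \cite{Liu17,Liu21}, we need smoothness and small error bounds, and we exclude a null set of systems. Near finitely many states, soundness and completeness may use different initial symbols (Remark \ref{rem:init}).

We illustrate the hypothesis on the vehicle of \cite{ZPMT} and on a system that is not locally controllable. A third example shows that it cannot simply be dropped.

\section{Control Systems and Nondegeneracy}

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm of a vector and for the essential supremum norm of a curve. Products carry the maximum norm. The closed $r$-neighborhood of a set $D$ is $\BB_r(D)$. Given $\tau>0$, let $\LL=L^\infty([0,\tau],\R^m)$, and identify $u\in\R^m$ with the constant curve. For $N$ a power of two, $V_N\subset\LL$ consists of the curves that are constant on each of $N$ equal subintervals. These spaces increase with $N$, and their union is dense in $L^2$.

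\subsection{Control systems}
\begin{definition}
A \emph{smooth control system} is a triple $\Sigma=(\R^n,\U,f)$, where $\U\subset\R^m$ is a nonempty compact set of input values, $n,m\ge1$, and $f:\R^n\times\R^m\to\R^n$ is of class $C^\infty$.
\end{definition}

For $\upsilon\in\LL$, let $\xi_{x\upsilon}$ solve $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$. The \emph{end-point map} $E(x,\upsilon)=\xi_{x\upsilon}(\tau)$ is defined and smooth on an open subset of $\R^n\times\LL$, and its derivatives are given by the variational equations; see \cite{AS04}.

\subsection{Nondegeneracy}
Define $n\times m$ matrices, depending on $(x,u)$, by
\[
G_0=\partial_uf,\qquad G_{k+1}=(\partial_xG_k)f-(\partial_xf)G_k .
\]
The columns of $G_{k+1}$ are the Lie brackets of $f(\cdot,u)$ with those of $G_k$. A pair $(x,u)$ is \emph{regular} if the columns of all the $G_k(x,u)$ span $\R^n$, and \emph{singular} otherwise. This is the rank test of \cite{SM67} for the linearization along the trajectory with constant input $u$. At an equilibrium it is the Kalman test.

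\begin{definition}\label{def:simple}
Let $f(x_*,u_*)=0$, $A=\partial_xf(x_*,u_*)$ and $B=\partial_uf(x_*,u_*)$. The pair $(x_*,u_*)$ is a \emph{simple singular pair} if:
\begin{itemize}
\item[(i)] $p^TA=\lambda p^T$ and $p^TB=0$ for some $p\in\R^n\setminus\{0\}$ and some real $\lambda\ne0$;
\item[(ii)] with $Q$ the Hessian of $p^Tf$ at $(x_*,u_*)$, and $\nu\in\R^m$ constant, the equations
\begin{equation}\label{jacobi}
\begin{aligned}
\dot z&=Az+B\nu,\\
\dot\chi&=(\lambda I-A^T)\chi-Q_{xx}z-Q_{xu}\nu,\\
y&=B^T\chi+Q_{ux}z+Q_{uu}\nu
\end{aligned}
\end{equation}
give $y\equiv0$ only if $z\equiv0$, $\nu=0$, and $\chi$ is a constant multiple of $p$.
\end{itemize}
The system is \emph{nondegenerate} on $Z\subseteq\R^n\times\R^m$ if all singular pairs in $Z$ are simple and no two of them have the same state.
\end{definition}

Condition (ii) is a rank test: the observability matrix of \eqref{jacobi}, with state $(z,\nu,\chi)$, must have rank $2n+m-1$, which is the largest possible. Taking $z=0$ and $\nu=0$ in (ii) shows that the reachable subspace of $(A,B)$ is exactly $\ker p^T$.

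The next theorem says what ``almost every'' means here. It is prevalence, in the sense of \cite{SYC91}. The proof is a dimension count of the kind used for generic observability \cite{GK01} and for singular controls \cite{CJT08,BG12}.

\begin{theorem}\label{thm:generic}
Let $f$ be smooth, and let $\mathcal P$ be the space of polynomial maps $\R^n\times\R^m\to\R^n$ of degree at most $2n+m$. For Lebesgue almost every $P\in\mathcal P$, the system $f+P$ is nondegenerate on $\R^n\times\R^m$. If $f$ is affine in $u$ and $m<n$, the same holds when $\mathcal P$ is restricted to maps affine in $u$.
\end{theorem}

\begin{proof}
We treat the general and the affine case together. In each step, the exceptional $P$ form the projection of finitely many manifolds of dimension less than $\dim\mathcal P$, and hence a null set.

\emph{Step 1: singular pairs are equilibria.} Consider the tuples $(P,x,u,p)$ with $p^Tp=1$ and $(f+P)(x,u)\neq0$. Impose the $2n+m$ equations saying that $p$ annihilates the first column of $G_k(x,u)$, computed for $f+P$, for $0\le k<2n+m$. Choose $a$ with $a^T(f+P)(x,u)=1$, and vary $P$ in the direction
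\[
P_k(x',u')=(u_1'-u_1)\,\frac{(a^T(x'-x))^k}{k!}\,p .
\]
This leaves the vector field $(f+P)(\cdot,u)$ unchanged. By the Leibniz rule, the first column of $G_i(x,u)$ varies by $0$ for $i<k$ and by $p$ for $i=k$. The equations are therefore independent. Their solutions form a manifold of dimension $\dim\mathcal P+(2n+m-1)-(2n+m)$.

\emph{Step 2: singular equilibria are simple.} Let $J$ be the space of triples $(A,B,D^2f)$, with $\partial_u^2f=0$ in the affine case. Call a triple \emph{bad} if $(A,B)$ is uncontrollable and either Definition \ref{def:simple} fails or, in the affine case, $B$ is not injective. We claim that the bad triples lie in a semialgebraic set of codimension at least $m+1$.

An uncontrollable pair has a left eigenvector $p$ of $A$ with $p^TB=0$. Let $\lambda$ be its eigenvalue. If $\lambda$ is not real, then $\lambda$ and the direction of $p$ give $2n$ real parameters and impose $2n+2m$ independent conditions. The codimension is at least $2m\ge m+1$. If $\lambda$ is real, they give $n$ parameters and define an affine subspace $J_{p,\lambda}$ of codimension $n+m$. The case $\lambda=0$ has one parameter fewer. For $\lambda\ne0$, the bad triples of $J_{p,\lambda}$ lie in the algebraic subset where the rank test, or in the affine case the injectivity of $B$, fails. It suffices to find one triple outside this subset.

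Take coordinates in which $p$ is the last basis vector, and set
\[
A=\operatorname{diag}(-\lambda,-2\lambda,\dots,-(n-1)\lambda,\lambda),\qquad Q_{xx}=0.
\]
Let $B$ have rows $b_1^T,\dots,b_{n-1}^T,0$, and let $Q_{ux}$ have columns $b_1,\dots,b_n$, where all $b_i\in\R^m$ are nonzero. Solving \eqref{jacobi}, with integration constants $\alpha_i,\beta_i$, gives
\begin{align*}
y={}&\sum_{i<n}\bigl(\alpha_ie^{-i\lambda t}+\beta_ie^{(i+1)\lambda t}\bigr)b_i+\alpha_ne^{\lambda t}b_n\\
&+\Bigl(Q_{uu}+\frac1\lambda\sum_{i<n}\Bigl(\frac1i+\frac1{i+1}\Bigr)b_ib_i^T\Bigr)\nu .
\end{align*}
In the general case take $Q_{uu}=I/\lambda$. In the affine case $Q_{uu}=0$, and we let $b_1,\dots,b_{n-1}$ span $\R^m$, so that $B$ is injective. In both cases the matrix multiplying $\nu$ is invertible. The exponents are distinct and nonzero, so $y\equiv0$ forces $\nu$ and all $\alpha_i,\beta_i$ to vanish. This is (ii), and the claim follows.

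The map sending $(P,x,u)$ to the value and the triple of $f+P$ at $(x,u)$ is a submersion onto $\R^n\times J$. Hence equilibria with a bad triple lie in finitely many manifolds of codimension at least $n+m+1$ in $\mathcal P\times\R^{n+m}$.

\emph{Step 3: the states are distinct.} In the affine case, two singular equilibria $(x,u)$ and $(x,u')$ satisfy $B(u-u')=0$, so $u=u'$. In the general case, polynomials of degree three prescribe values and first derivatives independently at two distinct points. By the count in Step 2, being an uncontrollable equilibrium has codimension at least $n+m$. Imposing this at $(x,u)$ and at $(x,u')$, with $u\ne u'$, has codimension at least $2n+2m$, whereas $(x,u,u')$ supplies only $n+2m$ parameters.
\end{proof}

\subsection{The end-point map of a nondegenerate system}
Near a simple singular pair, steering reduces to one scalar equation. The reduction uses the second variation of $E$, a standard tool \cite{AS04}.

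\begin{lemma}\label{lem:end}
Let $E$ be defined at the constant pair $a_*=(x_*,u_*)$.

\emph{(a)} If $a_*$ is regular, then $\partial_\upsilon E(a_*)V_N=\R^n$ for all large $N$.

\emph{(b)} If $a_*$ is a simple singular pair, there are $N$, a subspace $V^0\subseteq V_N$, a nonzero symmetric bilinear form $\Gamma$ on $V^0$, and constants $c,C>0$ with the following property. For small $\alpha\in\R^n\times\LL$, $\delta,\delta'\in\R^n$ and $v\in V^0$, there are $g\in V_N$ and $\psi\in\R$, smooth in $(\alpha,\delta,\delta',v)$, such that
\begin{equation}\label{solve}
\psi=0\quad\Longrightarrow\quad E\bigl(a_*+\alpha+(\delta,v+g)\bigr)=E(a_*+\alpha)+\delta'.
\end{equation}
With $\Delta=\|\delta\|+\|\delta'\|$, they satisfy $\|g\|\le C(\Delta+\|v\|)$ and
\begin{equation}\label{expand}
\begin{aligned}
\psi={}&e^{\lambda\tau}p^T\delta-p^T\delta'+b(\alpha)v+\tfrac12\Gamma(v,v)\\
&+O\bigl((\|\alpha\|+\Delta+\|v\|)(\Delta+\|v\|^2)\bigr).
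\end{aligned}
\end{equation}
Here $b(\alpha)$ is a linear functional on $V^0$, and for small $a\in\R^n\times\R^m$ and $w\in\LL$,
\begin{equation}\label{gain}
\|b(a+(0,w))\|\ge c\|a\|-C\|w\| .
\end{equation}
Moreover, some neighborhood of $a_*$ contains no other simple singular pair.
\end{lemma}

\begin{proof}
(a) Otherwise a nonzero covector annihilates the image of every $V_N$. The corresponding solution of $\dot p=-(\partial_xf)^Tp$ then satisfies $p^TG_0\equiv0$ along the trajectory. The $k$th derivative of this identity at $t=0$ is $p(0)^TG_k(a_*)=0$, which contradicts regularity.

(b) Derivatives of $E$ are taken at $a_*$, and we identify $v\in\LL$ with $(0,v)$. We have $DE(z_0,\upsilon)=z(\tau)$, where $\dot z=Az+B\upsilon$ and $z(0)=z_0$. Consequently
\begin{equation}\label{first}
p^TDE(z_0,\upsilon)=e^{\lambda\tau}p^Tz_0 .
\end{equation}
Let $\zeta_v$ be the solution with input $v$ and zero initial state, and let $\mathcal K=\{v\in\LL:\zeta_v(\tau)=0\}$. The second variational equation shows that $\Gamma=p^TD^2E$ satisfies
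\begin{equation}\label{second}
\Gamma((z_0,\upsilon),v)=\int_0^\tau e^{\lambda(\tau-t)}\bigl[\zeta_v^T(Q_{xx}z+Q_{xu}\upsilon)+v^T(Q_{ux}z+Q_{uu}\upsilon)\bigr]dt .
\end{equation}

We claim that for every nonzero $a=(z_0,\nu)\in\R^n\times\R^m$ there is $v\in\mathcal K$, vanishing on $[\tau/2,\tau]$, with $\Gamma(a,v)\ne0$. Take any solution of \eqref{jacobi} with these $z_0$ and $\nu$. Integrating the derivative of $e^{-\lambda t}\chi^T\zeta_v$ gives
\[
\Gamma(a,v)=\int_0^\tau e^{\lambda(\tau-t)}y^Tv\,dt\qquad(v\in\mathcal K).
\]
Suppose this is zero for all $v$ supported in $[0,\tau/2]$ with $\int e^{-At}Bv\,dt=0$. Then the functional is a linear combination of these $n$ constraints, so $y(t)=B^Te^{(\lambda I-A^T)t}\chi_0$ on $[0,\tau/2]$ for some $\chi_0$. Subtracting $e^{(\lambda I-A^T)t}\chi_0$ from $\chi$ gives a solution of \eqref{jacobi} whose output vanishes on an interval, hence everywhere. Definition \ref{def:simple} then gives $a=0$, which proves the claim.

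Apply the claim to $a=(0,\nu)$ with $\nu\ne0$. Let $v'$ equal $\nu$ on $[0,\tau/2]$ and then steer the linear system back to zero at time $\tau$. This is possible because the state lies in the reachable subspace. Both $v$ and $\zeta_v$ vanish after $\tau/2$, so $\Gamma(v',v)=\Gamma(a,v)\neq0$. Thus $\Gamma$ is nonzero on $\mathcal K\times\mathcal K$.

The map $DE$ and the form \eqref{second} are continuous in the $L^2$ norm. Hence $DE(V_N)=\ker p^T$ for large $N$. Correcting approximations by a fixed right inverse shows that $\bigcup_N(V_N\cap\mathcal K)$ is $L^2$-dense in $\mathcal K$. We can therefore fix $N$ so that, with $V^0=V_N\cap\mathcal K$, the form $\Gamma$ is nonzero on $V^0$ and the map $a\mapsto\Gamma(a,\cdot)|_{V^0}$ is injective on $\R^n\times\R^m$. For the latter, note that the kernels decrease with $N$ and have trivial intersection.

Write $V_N=V^0\oplus V^1$, and let $\Pi$ be the orthogonal projection onto $\ker p^T$. Put
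\[
F=E\bigl(a_*+\alpha+(\delta,v+g)\bigr)-E(a_*+\alpha)-\delta'.
\]
The implicit function theorem solves $\Pi F=0$ for $g\in V^1$, and $g=0$ when $(\delta,\delta',v)=0$. This gives the bound on $g$. Define $\psi=p^TF$ at this solution, so that \eqref{solve} holds, and let $b(\alpha)=\partial_v\psi(\alpha,0,0,0)$. At the origin $\partial_vg=0$, so \eqref{first} gives there
\[
\partial_\delta\psi=e^{\lambda\tau}p^T,\quad\partial_{\delta'}\psi=-p^T,\quad\partial_v^2\psi=\Gamma,\quad b(0)=0,\quad Db(0)a=\Gamma(a,\cdot)|_{V^0}.
\]
Since $\psi(\alpha,0,0,0)=0$, Taylor's formula in $(\delta,\delta',v)$ gives \eqref{expand}. Injectivity of $Db(0)$ on constant pairs and Lipschitz continuity of $b$ give \eqref{gain}.

Finally, for small constant $a\neq0$ we have $b(a)\ne0$, so $\partial_\upsilon E(a_*+a)$ is onto. By \eqref{first}, this cannot happen at a simple singular pair.
\end{proof}

Singular pairs form a closed set. Hence a compact set on which $E$ is defined and $\Sigma$ is nondegenerate contains only finitely many of them.

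\section{Systems and Approximate Relations}

\subsection{Systems}
We describe plants and models in the language of \cite{Tab09}.

\begin{definition}
A \emph{system} $S=(X,U,\longrightarrow,H)$ has a state set $X$, an input set $U$, a transition relation ${\longrightarrow}\subseteq X\times U\times X$, and an output map $H:X\to\R^n$. It is \emph{finite} if $X$ and $U$ are finite.
\end{definition}

If $x\xrightarrow{u}x'$, we call $x'$ a $u$-successor of $x$ and say that $u$ is \emph{enabled} at $x$. In the systems we construct, $X\subseteq\R^n$ and $H$ is the inclusion.

\subsection{System relations}
The following notions come from \cite{GP07,PT09}, in the form used in \cite{ZPMT}.

\begin{definition}\label{def:rel}
Let $S_a,S_b$ be systems. Consider a relation under which every state $x_a$ of $S_a$ is related to some state $x_b$ of $S_b$, and related states satisfy $\|H_a(x_a)-H_b(x_b)\|\le\varepsilon$.
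\begin{itemize}
\item It is an \emph{$\varepsilon$-approximate simulation} if, for related $x_a,x_b$, every transition $x_a\xrightarrow{u_a}x_a'$ is matched by a transition $x_b\xrightarrow{u_b}x_b'$ with $x_a',x_b'$ related. We then write $S_a\SI S_b$.
\item It is an \emph{$\varepsilon$-approximate alternating simulation} if, for related $x_a,x_b$ and every $u_a$ enabled at $x_a$, some $u_b$ is enabled at $x_b$ such that every $u_b$-successor of $x_b$ is related to some $u_a$-successor of $x_a$. We then write $S_a\AS S_b$.
\end{itemize}
When inputs lie in $\R^m$, the relation \emph{preserves inputs up to $\eta$} if $u_b$ can always be chosen with $\|u_a-u_b\|\le\eta$.
\end{definition}

If $S_a\AS S_b$, a controller for $S_a$ can be refined to one for $S_b$ from related initial states, with an output deviation of at most $\varepsilon$ \cite{Tab09}.

\section{Symbolic Models for Nondegenerate Control Systems}

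Fix a smooth control system $\Sigma$, a sampling time $\tau$, a nonempty compact set $D\subset\R^n$, and $r>0$. Put $D'=\BB_r(D)$ and $Z=D'\times\U$. The construction rests on the following assumption:
\begin{equation}\tag{H}
\text{$E$ is defined on $Z$, and $\Sigma$ is nondegenerate on $Z$.}
\end{equation}
The first part holds for every forward complete system. Constants below may depend on these data, but not on the quantization parameters $0<\eta\le\rho\le\rho_0$. The threshold $\rho_0\le1/2$ will be decreased finitely many times.

For $\sigma\ge0$, the sampled plant with actuator errors is the system $S_\tau^\sigma(\Sigma)$ with states $\R^n$, inputs $\U$, and transitions
\[
x\xrightarrow{u}E(x,u+w),\qquad w\in\LL,\quad\|w\|\le\sigma .
\]
For $\sigma=0$ this is the system $S_\tau(\Sigma)$ of \cite{ZPMT}. Its restriction $S^\sigma_{\tau D}(\Sigma)$ has state set $D$. It keeps the $u$-transitions from $x$ exactly when all these end points exist and belong to $D$.

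Let $a_j=(x_j,u_j)$ be the finitely many singular pairs in $Z$, with covectors $p_j$ and eigenvalues $\lambda_j$. Scale $p_j$ so that $|p_j^Td|\le\|d\|$ for all $d$. Fix $0<r_1\le1$ so that the balls $\BB_{r_1}(x_j)$ are disjoint. Define the symmetric convex sets
\begin{align*}
\CC(x)&=\{d:\|d\|\le\eta,\ |p_j^Td|\le\eta(\|x-x_j\|+\rho)\text{ for all }j\},\\
\CC(x,u)&=\{d:\|d\|\le\eta,\ |p_j^Td|\le\eta(\|(x,u)-a_j\|+\rho)\text{ for all }j\}.
\end{align*}
Note that $\CC(x)\subseteq\CC(x,u)$. The cell of a symbol $q$ will be $q+\CC(q)$. The next lemma counts the cells and bounds their growth.

\begin{lemma}\label{lem:cells}
There are $C,L\ge1$ such that the following holds if $\rho_0$ is small.

\emph{(a)} There is a set $X_\q\subseteq D'$ whose cells cover $D'$, with at most $C\eta^{-n}$ elements if $n\ge2$, and at most $C\eta^{-1}\log(1/\eta)$ elements if $n=1$.

\emph{(b)} Let $(q,u)\in Z$, $d\in\CC(q)$, $\|w\|\le\rho$, $\|w'\|\le\eta$, and $x'=E(q+d,u+w+w')$. Then $x'-E(q,u+w)\in L\CC(q,u)$, and $\CC(q')\subseteq L\CC(q,u)$ whenever $\|q'-x'\|\le\eta$.
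\end{lemma}

\begin{proof}
(a) Since $\eta\le\rho$, we have $\CC(x)\subseteq2\CC(q)$ whenever $\|x-q\|\le\eta$. Choose a maximal set $X_\q\subseteq D'$ for which the sets $q+\frac13\CC(q)$ are disjoint. For $x\in D'$, the set $x+\frac13\CC(x)$ meets one of them. Hence $x-q\in\frac13\CC(q)+\frac23\CC(q)=\CC(q)$.

Let $\omega(x)=\min\{1,\min_j\|x-x_j\|+\rho\}$, with $\omega=1$ if there is no singular pair. For $\|d\|\le r_1\eta$, only the constraint of the nearest $x_j$ can be violated. Thus $\CC(q)$ has volume at least $c\eta^n\omega(q)$, for some $c>0$. Also $\omega\le2\omega(q)$ on $q+\CC(q)$. Integrating $1/\omega$ over the disjoint sets gives
\[
|X_\q|\le\frac{2\cdot3^n}{c\,\eta^{n}}\int_{\BB_1(D')}\frac{dx}{\omega(x)} .
\]
The integral is bounded uniformly in $\rho$ if $n\ge2$, and is $O(\log(1/\eta))$ if $n=1$.

(b) The maps $E$ and $DE$ are bounded and Lipschitz on a neighborhood of the compact set $Z$ in $\R^n\times\LL$. Hence $x'-E(q,u+w)=O(\eta)$. Put $s_j=\|(q,u)-a_j\|$. Comparing $DE$ with its value \eqref{first} at $a_j$ gives
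\[
p_j^T\bigl(x'-E(q,u+w)\bigr)=e^{\lambda_j\tau}p_j^Td+O(\eta(s_j+\rho))=O(\eta(s_j+\rho)).
\]
Finally, $E(a_j)=x_j$ gives $\|q'-x_j\|=O(s_j+\rho)$, which implies the inclusion.
\end{proof}

For $(q,u)\in Z$, choose a finite subset $\EE(q,u)$ of the bounded set $\{E(q,u+w):\|w\|\le\rho\}$ such that the whole set is contained in $\EE(q,u)+L\CC(q,u)$. Only this approximation of the reachable set is needed. When $\rho=\eta$ we take $\EE(q,u)=\{E(q,u)\}$, as Lemma \ref{lem:cells}(b) allows, so one nominal trajectory suffices.

For $\q=(\tau,\eta,\rho)$, the symbolic model $S_\q(\Sigma)$ has:
\begin{itemize}
\item the state set $X_\q$ of Lemma \ref{lem:cells};
\item an input set $U_\q\subseteq\U$ of size $O(\eta^{-m})$, with $\U\subseteq\BB_\eta(U_\q)$;
\item a transition $q\xrightarrow{u}q'$ if $E(q,u)\in\BB_{r/2}(D)$ and $q'\in\EE(q,u)+3L\,\CC(q,u)$.
\end{itemize}

Our main result places this model between two versions of the plant.

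\begin{theorem}\label{thm:main}
Let $\Sigma$ be a smooth control system satisfying \emph{(H)}. There are $C\ge1$ and $\rho_0>0$ such that the following holds for $0<\eta\le\rho\le\rho_0$. Put $\varepsilon=3\eta$ and $\rho'=\rho+C\sqrt{\eta\rho}$.
\begin{itemize}
\item[(i)] For all $0\le\sigma_1\le\rho$ and $\sigma_2\ge\rho'$,
\begin{gather}
S_{\tau D}^{\sigma_2}(\Sigma)\AS S_\q(\Sigma)\AS S_\tau^{\sigma_1}(\Sigma),\label{alt}\\
S_{\tau D}^{\sigma_1}(\Sigma)\SI S_\q(\Sigma)\SI S_\tau^{\sigma_2}(\Sigma),\label{sim}
\end{gather}
by relations that preserve inputs up to $\eta$.
\item[(ii)] There is a map $\varphi:X_\q\to\R^n$, with $\|\varphi(q)-q\|\le C\eta\rho$, such that every transition $q\xrightarrow{u}q'$ satisfies $E(\varphi(q),u+w)=\varphi(q')$ for some $w$ with $\|w\|\le\rho'$.
\item[(iii)] The model has at most $C\eta^{-n}$ states if $n\ge2$, and at most $C\eta^{-1}\log(1/\eta)$ states if $n=1$.
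\end{itemize}
\end{theorem}

For $\sigma_1=0$, the right half of \eqref{alt} and the left half of \eqref{sim} are the relations of \cite[Theorem 4.1]{ZPMT}, restricted to $D$. The other two halves come from the following steering lemma.

\begin{lemma}\label{lem:steer}
Assume \emph{(H)} and let $\Lambda\ge1$. There are $N$, $C$, $\rho_0$, and a map $h:\R^n\to\R^n$, constant on each $\BB_{r_1}(x_j)$ and zero elsewhere, with the following property. Let $0<\eta\le\rho\le\rho_0$ and
\[
\varphi(x)=x+\eta\rho\,h(x).
\]
For all $(x,u)\in Z$, $\|w\|\le\rho$ and $d,d'\in\Lambda\CC(x,u)$, there is $\bar v\in V_N$ with $\|\bar v\|\le C\sqrt{\eta\rho}$ and
\begin{equation}\label{steer}
E\bigl(\varphi(x)+d,\,u+w+\bar v\bigr)=\varphi\bigl(E(x,u+w)+d'\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{steer} reads $E(x+\delta,u+w+\bar v)=E(x,u+w)+\delta'$, where
\[
\delta=d+\eta\rho\,h(x),\qquad\delta'=d'+\eta\rho\,h(E(x,u+w)+d').
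\]
Once $h$ is chosen we shall require $\rho_0\sup\|h\|\le1$. Then $\Delta=\|\delta\|+\|\delta'\|\le2(\Lambda+1)\eta$, a bound that does not depend on $h$.

\emph{Near a singular pair.} Fix $j$, write $p=p_j$ and $\lambda=\lambda_j$, and apply Lemma \ref{lem:end}(b) at $a_j$. Changing the sign of $p$ if necessary, which does not affect the cells, choose a unit vector $v^\circ\in V^0$ with $\gamma=\frac12\Gamma(v^\circ,v^\circ)>0$. Since $\lambda\neq0$, there is $h_j\in\R^n$ with
\[
(1-e^{\lambda\tau})\,p^Th_j=1 .
\]
Set $h=Kh_j$ on $\BB_{r_1}(x_j)$, with $K>0$ to be chosen.

Take an open neighborhood $W_j$ of $a_j$ so small that Lemma \ref{lem:end}(b) applies on a neighborhood of its closure, and that $x$ and $E(x,u)$ lie within $r_1/2$ of $x_j$ for $(x,u)\in W_j$. For such pairs and small $\rho_0$, both values of $h$ above equal $Kh_j$. Put $s=\|(x,u)-a_j\|$ and $\alpha=(x,u+w)-a_j$. Since $|p^Td|$ and $|p^Td'|$ are at most $\Lambda\eta(s+\rho)$, expansion \eqref{expand} becomes
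\begin{equation}\label{scalar}
\bigl|\psi(v)+K\eta\rho-b(\alpha)v-\tfrac12\Gamma(v,v)\bigr|\le C_1(s+\rho+\|v\|)(\eta+\|v\|^2),
\end{equation}
where $C_1>0$ does not depend on $K$.

We choose the remaining constants in order. Let $M=22C_1/c$, with $c$ as in \eqref{gain}. Take $\Theta\ge\max\{1,M,\|\Gamma\|M^2/C_1\}$ so large that \eqref{gain} gives $\|b(\alpha)\|\ge cs/2$ whenever $s\ge\Theta\rho$. Let $K=3C_1\Theta$. Take $M'\ge M$ with
\[
\gamma M'^2>K+2C_1(\Theta+1+M').
\]
Finally, take $\rho_0$ so small that $M'^2\rho_0\le1$ and that \eqref{scalar} is valid for $\|v\|\le M'\rho_0$.

Suppose first that $s\ge\Theta\rho$. Choose $v$ with $\|v\|=M\eta$ and $b(\alpha)v\ge M\eta cs/2=11C_1s\eta$. We have $K\eta\rho\le3C_1s\eta$ and $\frac12|\Gamma(v,v)|\le C_1s\eta$, and the right side of \eqref{scalar} is at most $6C_1s\eta$. Hence $\psi(-v)<0<\psi(v)$.

Suppose now that $s\le\Theta\rho$. Then
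\[
\psi(0)\le-3C_1\Theta\eta\rho+C_1(\Theta+1)\eta\rho<0.
\]
Take $v=\pm M'\sqrt{\eta\rho}\,v^\circ$, with the sign for which $b(\alpha)v\ge0$. Since $\|v\|\le M'\rho$ and $\|v\|^2\le\eta$, we obtain
\[
\psi(v)\ge\bigl(\gamma M'^2-K-2C_1(\Theta+1+M')\bigr)\eta\rho>0 .
\]

In both cases, $\psi$ has a zero $v$ with $\|v\|\le M'\sqrt{\eta\rho}$ by continuity. By \eqref{solve}, $\bar v=v+g$ solves \eqref{steer}, and $\|\bar v\|=O(\sqrt{\eta\rho})$.

\emph{Away from the singular pairs.} The set $Z\setminus\bigcup_jW_j$ is compact and consists of regular pairs. Surjectivity is an open condition, so Lemma \ref{lem:end}(a) gives one $N$, at least as large as those used above, with $\partial_\upsilon E\,V_N=\R^n$ throughout this set. Apply the implicit function theorem at each of its points, with $(x,u+w,\delta,\delta')$ as parameters, and take a finite subcover. For small $\rho_0$, this gives a solution with $\|\bar v\|=O(\Delta)=O(\eta)$.
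\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (iii) is Lemma \ref{lem:cells}(a). Take $\varphi$ from Lemma \ref{lem:steer} with $\Lambda=3L$. Every transition $q\xrightarrow{u}q'$ has the form $q'=E(q,u+w)+d'$, with $\|w\|\le\rho$ and $d'\in\Lambda\CC(q,u)$. For a suitable $C$, that lemma therefore gives:
\begin{itemize}
\item[(A)] If $q\xrightarrow{u}q'$, $x-\varphi(q)\in2\CC(q)$ and $\|\tilde u-u\|\le\eta$, then $E(x,\tilde u+\tilde w)=\varphi(q')$ for some $\tilde w$ with $\|\tilde w\|\le\rho'$.
\end{itemize}
Indeed, take $\tilde w=u-\tilde u+w+\bar v$ and use $\eta\le\sqrt{\eta\rho}$. With $x=\varphi(q)$ and $\tilde u=u$, this proves (ii). It also shows that the graph of $\varphi$ gives $S_\q(\Sigma)\SI S_\tau^{\sigma_2}(\Sigma)$.

The opposite direction rests on a second fact:
\begin{itemize}
\item[(B)] Let $q\in X_\q$ and $u\in U_\q$ satisfy $E(q,u)\in\BB_{r/2}(D)$. If $x-q\in\CC(q)$, $\|\tilde u-u\|\le\eta$ and $\|w\|\le\rho$, then $x'=E(x,\tilde u+w)$ lies in the cell of a $u$-successor of $q$.
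\end{itemize}
To see this, note that $x'$ is within $O(\rho)$ of $E(q,u)$. So $x'\in D'$ for small $\rho_0$, and $x'-q'\in\CC(q')$ for some $q'\in X_\q$. Lemma \ref{lem:cells}(b) gives
\[
q'\in E(q,u+w)+2L\CC(q,u)\subseteq\EE(q,u)+3L\CC(q,u),
\]
as required. In particular, $u$ is enabled at $q$ exactly when $E(q,u)\in\BB_{r/2}(D)$.

Define
\[
R=\{(x,q):x-q\in\CC(q)\},\qquad R'=\{(x,q):x-\varphi(q)\in2\CC(q)\}.
\]
In both relations $\|x-q\|\le3\eta$. Since $(q,q)\in R$, fact (B) with $\tilde u=u$ shows that $R$ gives $S_\q(\Sigma)\AS S_\tau^{\sigma_1}(\Sigma)$.

Now let $x\in D$ be related to $q$ by $R$ or $R'$, and let $\tilde u$ be enabled at $x$ in some $S^\sigma_{\tau D}(\Sigma)$. Then $E(x,\tilde u)\in D$. Choose $u\in U_\q$ within $\eta$ of $\tilde u$. The point $E(q,u)$ is within $O(\eta)$ of $D$, so $u$ is enabled at $q$. As the cells cover $D$, fact (B) shows that $R$ gives $S_{\tau D}^{\sigma_1}(\Sigma)\SI S_\q(\Sigma)$.

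If instead $(x,q)\in R'$ and $\sigma=\sigma_2$, let $q'$ be any $u$-successor of $q$. By (A), $\varphi(q')$ is a $\tilde u$-successor of $x$. It lies in $D$ because $\tilde u$ is enabled, and $(\varphi(q'),q')\in R'$.

To conclude that $S_{\tau D}^{\sigma_2}(\Sigma)\AS S_\q(\Sigma)$, it remains to relate every $x\in D$ to some symbol by $R'$. For small $\rho_0$, the point $\tilde x=x-\eta\rho h(x)$ lies in $D'$, so $\tilde x-q\in\CC(q)$ for some $q$. Then $\|x-q\|\le2\eta$ and
\[
x-\varphi(q)=(\tilde x-q)+\eta\rho\,(h(x)-h(q)).
\]
If $q$ is within $r_1/2$ of some $x_j$, the last term vanishes for small $\rho_0$. Otherwise $\CC(q)$ contains the ball of radius $r_1\eta/2$, which contains the last term for small $\rho_0$. In either case $(x,q)\in R'$.
\end{proof}

The two error bounds can be brought as close together as desired.

\begin{corollary}\label{cor:gap}
Assume \emph{(H)}. For all $\varepsilon>0$ and $0\le\sigma_1<\sigma_2\le\rho_0$, some finite model satisfies \eqref{alt} and \eqref{sim}, by relations that preserve inputs up to $\sigma_2$. If $n\ge2$, its number of states is
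\[
O\Bigl(\max\Bigl\{\frac1\varepsilon,\frac{\sigma_2}{(\sigma_2-\sigma_1)^2}\Bigr\}^n\Bigr).
\]
\end{corollary}

\begin{proof}
Take $\rho=(\sigma_1+\sigma_2)/2$ and $\eta=\min\{\varepsilon/3,(\sigma_2-\sigma_1)^2/(4C^2\sigma_2)\}$. Then $\eta\le\rho$ and $\rho'\le\sigma_2$.
\end{proof}

For fixed $\varepsilon$ and $\sigma_1\le\sigma_2/2$, the bound is $O(\sigma_2^{-n})$. For relations that preserve inputs, this order cannot be lowered in general, however coarse the precision.

\begin{proposition}
Let $f(x,u)=x+u$, $D=[-1,1]^n$, $\U=[-2,2]^n$, $\tau=\log2$, $0<\sigma\le1$ and $\varepsilon>0$. Suppose that $S^\sigma_{\tau D}(\Sigma)\AS S\AS S^0_\tau(\Sigma)$, by relations that preserve inputs up to $\sigma$. Then $S$ has at least $(3\sigma)^{-n}$ states.
\end{proposition}

\begin{proof}
The $u$-successors of $x$ in $S^\sigma_\tau(\Sigma)$ form the ball $\BB_\sigma(2x+u)$, so $u=-2x$ is enabled at every $x\in D$. For each state $q$ of $S$, fix a point $y_q$ related to it by the second relation. Let $x\in D$ be related to $q$ by the first.

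Play $u_k=-2x_k$ and apply the two relations at each step. This produces runs $x_k$ from $x$ and $y_k$ from $y_q$ with
\[
\|x_k-y_k\|\le2\varepsilon,\qquad\|x_{k+1}-y_{k+1}\|\ge2\|x_k-y_k\|-3\sigma .
\]
These inequalities force $\|x-y_q\|\le3\sigma$. Thus the balls $\BB_{3\sigma}(y_q)$ cover $D$, and comparing volumes gives the bound.
\end{proof}

\begin{remark}\label{rem:init}
Soundness uses $R$ and completeness uses $R'$. Suppose that $(x,q)\in R$ and $\|x-x_j\|\ge(1+\sup\|h\|)\rho$ for all $j$. Then $\eta\rho h(q)\in\CC(q)$, so $(x,q)\in R'$ as well. Outside finitely many balls of radius $O(\rho)$, controllers therefore pass to the model and back from the same initial state. Inside these balls, the returned controller is guaranteed only from a cell whose symbol is within $3\eta$ of that state. If $Z$ has no singular pair, there are no such balls, $\varphi$ is the identity, and the proof gives $\rho'=\rho+C\eta$.
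\end{remark}

\begin{remark}
For $\rho=\eta$, the errors constructed for Theorem \ref{thm:main}(ii) belong to $V_N$. On an error-free plant started at $\varphi(q)$, a controller can then execute any run of the model from $q$ exactly, provided it updates the input $N$ times per period and may use values in $\BB_{\rho'}(\U)$. By \eqref{sim}, these runs approximate every run of $S^0_{\tau D}(\Sigma)$, whether or not that run is robust.
\end{remark}

\begin{remark}
Under (H), Lemma \ref{lem:steer} also applies to the uniform model of \cite{ZPMT}. Its transitions satisfy $\|q'-E(q,u)\|\le\delta$ for a radius $\delta$ that tends to zero with its quantization parameters at fixed $\tau$. Take $\eta=\rho=\sqrt\delta$ in the lemma. For small $\delta$, every transition from a state in $D'$ is then realized, between representatives displaced by $O(\delta)$, with an actuator error $O(\sqrt\delta)$. The graded cells are what make the error linear in the precision when $\rho=\eta$.
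\end{remark}

\section{Examples}

\subsection{A vehicle}
The vehicle of \cite{ZPMT} has position $(x,y)$, heading $\theta$, speed $v_0$, steering angle $\delta$, and geometric parameters $a,b$. With the inputs $v_0$ and $\kappa=\tan(\delta)/b$, its vector field is $v_0(g_1+\kappa g_2)$, where
\[
g_1=(\cos\theta,\sin\theta,0)^T,\qquad g_2=(-a\sin\theta,a\cos\theta,1)^T.
\]
If $v_0\ne0$, the columns of $G_0$ have the same span as $g_1$ and $g_2$. The second column of $G_1$ is $v_0^2(\sin\theta,-\cos\theta,0)^T$, which completes them to a basis. Theorem \ref{thm:main} thus applies, without singular pairs, for every $\tau$, every compact $D$, and every compact $\U$ on which $v_0\neq0$. Errors in speed and steering explain every transition, and no lateral slip is needed. Pairs with $v_0=0$ are singular and not simple, so they are not covered.

\subsection{An uncontrollable equilibrium}
Let $\U=[-1,1]$ and
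\[
\dot x_1=-x_1+u,\qquad\dot x_2=3x_2+x_1x_2+x_1^2 ,
\]
where subscripts now denote coordinates. By analyticity, a singular pair has an adjoint solution $(0,p_2(t))\ne0$ along its whole trajectory. The adjoint equation forces $2x_1+x_2\equiv0$, and differentiation gives $2u-8x_1-x_1^2\equiv0$. So $x_1$ is constant, $x_1=u$, and $u(u+6)=0$. The only singular pair with $u\in\U$ is therefore the origin, where $p=(0,1)^T$ and $\lambda=3$.

In \eqref{jacobi} we have $y=\chi_1$ and $\dot\chi_1=4\chi_1-2z_1-z_2$. Hence $y\equiv0$ implies
\[
2\nu+2(z_1(0)-\nu)e^{-t}+z_2(0)e^{3t}\equiv0 .
\]
This gives $\nu=0$, $z\equiv0$, and $\chi_2$ constant. The pair is simple, and Theorem \ref{thm:main} applies.

Yet the half-plane $x_2\ge0$ is invariant under every input, so the system is not locally controllable at the origin. This is a quadratic obstruction of the type studied in \cite{BM18}. Moreover, the five equations $f=0$, $p^T\partial_xf=\lambda p^T$, $p^T\partial_uf=0$, with $p=(p_1,1)^T$, have a nonsingular Jacobian in $(x_1,x_2,u,p_1,\lambda)$ at this solution. A singular pair therefore persists under all $C^2$-small perturbations, and genericity alone cannot remove such pairs.

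\subsection{A degenerate system}
Take $\tau=1$, $\U=\{0\}$, $D=[-2,2]^2$, and the polynomial planar system given in polar coordinates by
\[
\dot\varrho=u\varrho,\qquad\dot\theta=1+(\varrho^2-1)^2 .
\]
For small $\varepsilon,\sigma>0$, no finite $S$ satisfies $S^0_{\tau D}(\Sigma)\SI S\SI S_\tau^\sigma(\Sigma)$.

Indeed, such an $S$ would have an infinite run following the motion on the unit circle. Assign to each transition of this run the angle in $(0,\pi)$ between its two outputs. The mean angle along the run is $1$. Any cycle made of these transitions, repeated forever, is followed within $\varepsilon$ by a trajectory whose angular speed is close to $1$ and never below $1$. The mean angle of the cycle is thus at least $1$. It is also a rational multiple of $2\pi$, so it exceeds $1$. There are finitely many simple cycles, so the mean angle along the run exceeds $1$, a contradiction.

\section{Discussion}
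For almost every smooth control system, on compact sets and over a sampling time for which trajectories exist, a finite model can be placed between any two sufficiently small levels of actuator error. A failed synthesis on the model then rules out controllers that keep the sampled state in $D$ and tolerate the larger level, up to the output precision and subject to Remark \ref{rem:init}.

Several limitations remain. The constants come from compactness arguments, and an implementation would need validated bounds for them. The number of states is still exponential in the dimension. We have not shown that the term $\sqrt{\eta\rho}$ is optimal when $\eta$ is much smaller than $\rho$. Finally, the theorem does not address large errors, which can drive the plant along singular trajectories other than equilibria.

\end{document}
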